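# The worst-case rate loss of lossy complementary delivery

Claude

*Autonomous unpublished manuscript*

**Summary.** Two finite memoryless sources $X$ and $Y$ are encoded into one codeword, from which a decoder holding either source reproduces the other within a given distortion. We ask how far the optimal rate can exceed the cut-set bound when the distortion functions are arbitrary. We determine the best continuous upper bound on the rate in terms of the two conditional rate-distortion functions, $I(X;Y)$ and $H(Y|X)$. In particular, the loss never exceeds $\frac14\min\{H(X),H(Y)\}$, and the constant $\frac14$ is sharp over all finite alphabets. We also show that almost every binary source has a positive loss at some Hamming distortion levels. With $N$ decoders, each missing one of $N$ sources, the rate can approach $N$ times the cut-set bound.

## 1. Introduction

Slepian and Wolf [1] showed that lossless coding costs nothing extra when the side information is hidden from the encoder. Wyner and Ziv [2] showed that this fails for lossy coding. Complementary delivery poses a different difficulty. The encoder sees both sources, but one codeword has to serve a decoder that knows $Y$ and wants $X$, and also a decoder that knows $X$ and wants $Y$. In the lossless case the optimal rate is $\max\{H(X|Y),H(Y|X)\}$ [3], so the less demanding decoder is served for free.

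Kimura and Uyematsu [4] formulated the lossy problem. They placed the optimal rate between the larger of the two conditional rate-distortion functions (the *cut-set bound*) and the larger of the two Wyner-Ziv functions, and remarked that a rate loss may occur. The upper bound comes from adding two Wyner-Ziv codewords [5], [6], [7]. For difference distortion functions, the loss is therefore at most Zamir's minimax capacity [8], as observed in [5], [7]. Timo, Grant and Kramer [7] showed that there is no loss in several cases, including conditionally independent sources and full-support sources at small Hamming distortions. They left open whether the cut-set bound is always attained. For function computation, Ravi and Dey [9] showed that it is attained whenever $X$ and $Y$ are binary. Sun and Jafar [10] found gaps in a broader model, in which a demand need not be a function of the other decoder's side information.

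This paper asks how large the loss can be. We show that time sharing among five simple codes is optimal in the worst case, for every value of the four parameters listed in the summary. Hence the loss is at most a quarter of the entropy of either source, and this fraction can be approached. The same extremal sources need almost twice the cut-set rate, so that joint encoding gains almost nothing over two separate transmissions. This answers the question of [7] in the negative. We then show that the answer is negative even for binary sources with Hamming distortion.

The main work is a converse that holds for every block length. It uses conditionally independent copies, a device familiar from [11], at two different scales. Its division of constraints into old and new ones resembles presampling for random oracles [12].

Section 2 fixes notation. Section 3 states the results for two sources, and Section 4 treats more than two. Section 5 contains the proofs of the theorems.

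## 2. Preliminaries

All alphabets are finite and all sources are memoryless. Logarithms are natural unless stated otherwise. We write $[m]=\{1,\dots,m\}$, $z^+=\max\{z,0\}$, and $H_2$ for the binary entropy function. Vectors are compared coordinatewise.

A distortion function for $X$ is a map $\Delta_X:\mathcal X\times\hat{\mathcal X}\to[0,\overline\Delta_X]$, extended to blocks by averaging. It does not depend on $Y$. A distortion level is always assumed feasible, that is, $D_X\ge E\min_{\hat x}\Delta_X(X,\hat x)$. The same conventions apply to $Y$. The conditional rate-distortion functions are
$$R_1=\min_{E\Delta_X(X,\hat X)\le D_X} I(X;\hat X|Y),\qquad R_2=\min_{E\Delta_Y(Y,\hat Y)\le D_Y} I(Y;\hat Y|X).$$
They are continuous in the distortion levels.

**Lemma 1.** If $W$ determines a set $\mathcal C(W)$ that contains $Z$ almost surely, then $I(Z;W)\ge E[-\log P_Z(\mathcal C(W))]$.

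*Proof.* A distribution supported on $\mathcal C$ has divergence at least $-\log P_Z(\mathcal C)$ from $P_Z$. Apply this to each $P_{Z|W=w}$. ∎

## 3. Rate loss of complementary delivery

### 3.1 Problem formulation

**Definition 1** (Optimal rate [4]). A code of length $n$ consists of an encoder $\mathcal X^n\times\mathcal Y^n\to[M_n]$, a decoder 1 $[M_n]\times\mathcal Y^n\to\hat{\mathcal X}^n$, and a decoder 2 $[M_n]\times\mathcal X^n\to\hat{\mathcal Y}^n$. The optimal rate $R$ is the infimum of $\limsup\frac1n\log M_n$ over sequences of codes whose expected distortions have upper limits at most $D_X$ and $D_Y$.

**Definition 2** (Rate loss). The rate loss is $L=R-\max\{R_1,R_2\}\ge0$.

**Definition 3** (Admissible variable). A finite random variable $U$, jointly distributed with $(X,Y)$, *serves decoder 1* if $E\Delta_X(X,\phi(U,Y))\le D_X$ for some function $\phi$. Serving decoder 2 is defined symmetrically. We call $U$ *admissible* if it serves both, and we write
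$$\mathbf r(U)=\big(I(X;U|Y),\,I(Y;U|X)\big).$$

**Lemma 2** (Direct part of [4, Theorem 1]). If $U$ is admissible, then $R\le\max\{I(X;U|Y),I(Y;U|X)\}$.

*Remark.* A matching converse is also stated in [4], but we do not use it. Its proof assumes that decoder 1 loses nothing at time $k$ when $Y_{k+1}^n$ is withheld and $X^{k-1}$ is supplied. This fails, for example, for independent fair bits and the codeword $X_1\oplus Y_2$. All lower bounds below are derived from Definition 1.

### 3.2 Statement of results

For $a,b,c\ge0$ and $h\ge b$, define five points:
$$\mathbf v_1=(a+b,\ a+b),\qquad \mathbf v_2=(a+c,\ b+c),$$
$$\mathbf v_3=(a+b+c,\ b),\qquad \mathbf v_4=(a,\ a+b+c),\qquad \mathbf v_5=(a,\ h).$$
Let
$$\Phi(a,b,c,h)=\min\big\{\max\{r_1,r_2\}:(r_1,r_2)\in\operatorname{conv}\{\mathbf v_1,\dots,\mathbf v_5\}\big\}.$$
The function $\Phi$ is continuous and positively homogeneous. We call $\big(R_1,R_2,I(X;Y),H(Y|X)\big)$ the *profile* of a coding problem.

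**Theorem 1** (Worst-case rate).

(i) Every coding problem with profile $(a,b,c,h)$ satisfies $R\le\Phi(a,b,c,h)$.

(ii) Let $a,b,c,h$ be positive integers with $h>b$. There are coding problems, indexed by all large integers $q$, with $|\mathcal Y|=q^{c+h}$ and
$$\frac{\big(R_1,\ R_2,\ I(X;Y),\ H(Y|X),\ R\big)}{\log q}\longrightarrow\big(a,\ b,\ c,\ h,\ \Phi(a,b,c,h)\big).$$

(iii) For all reals $a,b,c\ge0$, $h\ge b$ and $\epsilon>0$, there is a coding problem whose profile is within $\epsilon$ of $(a,b,c,h)$ and for which $R\ge\Phi(a,b,c,h)-\epsilon$.

In (ii) and (iii), the distortion functions take values in $\{0,1\}$ and $D_X=D_Y=0$.

Thus $\Phi$ is the smallest continuous function of the profile that bounds $R$ from above.

**Corollary 1** (Sharp bounds on the loss). Every coding problem satisfies
$$L\le\min\{R_1,R_2\},\qquad L\le I(X;Y),$$
$$L\le\tfrac12\min\{H(X|Y),H(Y|X)\},\qquad L\le\tfrac14\min\{H(X),H(Y)\}.$$
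None of the constants $1,1,\frac12,\frac14$ can be lowered. The supremum of $L$ over all problems with $|\mathcal Y|\le m$ and arbitrary finite $\mathcal X$ is $(\frac14+o(1))\log m$.

*Proof.* The points $\mathbf v_1$, $\mathbf v_2$ and $\mathbf v_5$ give $L\le\min\{a,b\}$, $L\le c$ and $L\le h-b$. The first and third of these imply $L\le h/2$.

Note that $c+h=H(Y)$, which we may assume positive. Mix $\mathbf v_3$ and $\mathbf v_5$ with weights $\frac{h-b}{c+h}$ and $\frac{b+c}{c+h}$. The result exceeds $(a,b)$ in each coordinate by
$$\frac{(b+c)(h-b)}{c+h}\le\frac{c+h}4 .$$
Exchanging $X$ and $Y$ gives the remaining inequalities.

For $(a,b,c,h)=(1,1,1,3)$, all five points have coordinate sum $4$, so $\Phi=2$. Part (ii) then gives $L\sim R_1\sim R_2\sim I(X;Y)\sim\log q$ and $H(Y)\sim\log|\mathcal Y|=4\log q$. Taking $q=\lfloor m^{1/4}\rfloor$ proves the last assertion.

For $(1,1,c,2)$ with $c\ge1$, all five points satisfy $r_1+(c+1)r_2\ge2c+3$. Hence $\Phi\ge2-\frac1{c+2}$, and $L/H(Y|X)$ approaches $\frac12$ for large $c$. ∎

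**Corollary 2** (Relationship to the Wyner-Ziv bound). Let $R_{WZ}$ be the larger of the two Wyner-Ziv functions. There is a sequence of problems along which
$$R\sim R_{WZ}\sim R_1+R_2\sim2\max\{R_1,R_2\}.$$

*Proof.* We have $R\le R_{WZ}$ by [5], [7]. The variables $V_1,V_2$ of Section 5.2 give $R_{WZ}\le\max\{R_1,R_2\}+I(X;Y)$. Now use part (ii) with $(1,1,1,3)$. ∎

The extremal problems use specially designed distortion functions, and $\mathcal X$ is much larger than $\mathcal Y$. We do not determine the worst case when both alphabet sizes are constrained. The next two results show that a positive loss does not depend on such constructions.

**Theorem 2** (Criterion for no loss). Suppose that $R_1=R_2$. Then $L=0$ if and only if some admissible $U$ has $\mathbf r(U)=(R_1,R_2)$.

**Corollary 3** (Binary sources with Hamming distortion). Let $X,Y$ be binary with $P_{XY}>0$, and let both distortions be Hamming. Put
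$$\ell_y=\log\frac{P_{X|Y}(1|y)}{P_{X|Y}(0|y)},\qquad m_x=\log\frac{P_{Y|X}(1|x)}{P_{Y|X}(0|x)}.$$
Assume that $|\ell_0|\ne|\ell_1|$, $|m_0|\ne|m_1|$ and $\min_y|\ell_y|\ne\min_x|m_x|$. Then, for every sufficiently small $r>0$, we have $L>0$ at the distortion levels for which $R_1=R_2=r$.

The assumptions exclude only a null set of distributions. They hold, for example, when $00,01,10,11$ have probabilities $0.1,0.2,0.3,0.4$.

*Proof.* By relabelling letters and exchanging $X$ and $Y$, assume $|\ell_0|<|\ell_1|$, $|m_0|<|m_1|$ and $|m_0|<|\ell_0|$. Let $p_y=\min_xP_{X|Y}(x|y)$, so that $p_1<p_0$. Take $\theta\in(p_1,p_0)$ and $D_X=P_Y(0)\theta+P_Y(1)p_1$.

Let $U$ serve decoder 1. Put $\pi(u,y)=\min_xP(x|u,y)$ and $d_y=E[\pi(U,Y)|Y=y]$. Then $d_1\le p_1$ and $\sum_yP_Y(y)d_y\le D_X$, and
$$H(X|U,Y)\le\sum_yP_Y(y)H_2(d_y)\le P_Y(0)H_2(\theta)+P_Y(1)H_2(p_1).$$
The first step is Jensen's inequality. The second uses the tangents of $H_2$ at $\theta$ and $p_1$, together with $H_2'(p_1)>H_2'(\theta)>0$. Equality requires $\pi(U,0)=\theta$ on $\{Y=0\}$ and $\pi(U,1)=p_1$ on $\{Y=1\}$. It is attained by the usual binary test channel when $Y=0$ and a constant when $Y=1$. Hence $R_1=P_Y(0)(H_2(p_0)-H_2(\theta))$.

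Suppose that $L=0$, and take $U$ from Theorem 2. Given $(U,Y=1)$, the less likely letter of $X$ has probability $p_1$ or $1-p_1$, with mean $p_1$. So the log-odds of $X$ are always $\ell_1$ there. Given $(U,Y=0)$ they are $\pm\lambda$, where $\lambda=\log\frac{1-\theta}\theta>|\ell_0|$, and both signs must occur. Likewise, the log-odds of $Y$ are $m_1$ given $(U,X=1)$ and $\pm\mu$ given $(U,X=0)$, where $\mu\to|m_0|$ as $r\to0$.

All these log-odds are finite, so each $P_{XY|U=u}$ has full support. Its log cross-ratio can be computed from either family of conditionals (the compatibility condition of [13]). Thus $\ell_1-s\lambda=m_1-s'\mu$ for signs $s,s'$ depending on $u$. Since also $\ell_1-\ell_0=m_1-m_0$, we obtain
$$s\lambda-\ell_0=s'\mu-m_0 .$$
Choose $u$ for which $s$ is opposite to the sign of $\ell_0$. Then $2|\ell_0|\le\mu+|m_0|$, which is false for small $r$. ∎

## 4. Extension to multiple sources

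Consider $N\ge2$ sources $X^{(1)},\dots,X^{(N)}$ and one encoder that observes all of them. Decoder $j$ knows every source except $X^{(j)}$, and reproduces $X^{(j)}$ under a distortion function of that source alone. This is the generalized network of [4] with $\mathcal S_j=\{j\}$. Define $R$ as in Definition 1, and let $R_j$ be the conditional rate-distortion function of $X^{(j)}$ given the other sources. The cut-set bound is $\max_jR_j$.

**Theorem 3** (Worst-case rate for $N$ decoders). In this network, $R\le\sum_jR_j$. For all $a_1,\dots,a_N\ge0$ and $\epsilon>0$, there is a coding problem with $|R_j-a_j|\le\epsilon$ for every $j$ and $R\ge\sum_ja_j-\epsilon$.

In particular, the supremum of the ratio of $R$ to the cut-set bound is $N$.

## 5. Proof of theorems

### 5.1 Theorem 1: converse part

We prove (ii) and (iii). The upper bound on $R$ in (ii) follows from (i), which is proved in Section 5.2.

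#### Exact messages and dilution

Suppose that the distortion functions are $\{0,1\}$-valued and all levels are zero. An *exact message of length $n$* is a finite random variable $M$, jointly distributed with $n$ source letters, from which every decoder attains distortion zero almost surely using its side information.

The *$\delta$-dilution* of a problem emits the original source letters with probability $\delta$. Otherwise all sources emit a new letter $\bot$, which has distortion zero against every reproduction. Every decoder can tell which case has occurred. Dilution therefore multiplies each $R_j$ and $H(Y|X)$ by $\delta$, and turns $I(X;Y)$ into $\delta I(X;Y)+H_2(\delta)$.

**Lemma 3.** Suppose that $H(M)\ge n\rho$ for every $n$ and every exact message of length $n$. Then $R\ge\rho$, and the $\delta$-dilution has optimal rate at least $\delta\rho$. This holds for any number of decoders.

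*Proof.* Take codes whose distortions tend to zero. For each time $k$, append to the codeword all source letters at time $k$ if some decoder errs there, and a dummy symbol otherwise. The result is an exact message. The average error probability tends to zero, so the appended symbols have entropy $o(n)$. Hence $R\ge\rho$.

Next, condition an exact message for the dilution on the positions of $\bot$. It becomes an exact message for the remaining letters, whose expected number is $n\delta$. So its entropy is at least $n\delta\rho$, and the first assertion applies. ∎

#### Construction of the source

Fix positive integers $a,b,c,h,t$ with $d=h-b\ge1$. Let
$$\mathcal Y=[q^{c+h}],\qquad\mathcal S=[q^{2t(b+c)+1}].$$
Given functions $g_s:\mathcal Y\to[q^c]$ and $f_s:\mathcal Y\to[q^b]$ for $s\in\mathcal S$, put
$$A_s=\{y:g_s(y)=1\},\qquad B_{s,j}=\{y\in A_s:f_s(y)=j\}.$$

**Lemma 4.** For all large $q$, the functions can be chosen with the following properties.

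(a) For any $k\le2t$ distinct letters $y_1,\dots,y_k$, the fraction of $s$ for which $(g_s(y_i),f_s(y_i))_{i\le k}$ takes any prescribed value is at most $2q^{-k(b+c)}$.

(b) $\frac12q^d\le|B_{s,j}|\le2q^d$ for all $s,j$.

(c) $|A_s\cap B_{s',j}|\le(\log q)^2q^{(d-c)^+}$ for all $s\ne s'$ and all $j$.

*Proof.* Choose all function values independently and uniformly. Each count in (a) and (b) is binomial with mean $\mu\ge q$, so it leaves $[\mu/2,2\mu]$ with probability at most $2e^{-q/8}$. Each count in (c) is binomial with mean $q^{d-c}$. A binomial variable exceeds a value $v$ of at least six times its mean with probability at most $2^{-v}$, and here $v\ge(\log q)^2$. The number of conditions is polynomial in $q$, so the union bound applies. ∎

Let $S$ be uniform on $\mathcal S$, and let $Y$ be uniform on $A_S$ given $S$. Let $T:\mathcal Y\to[q^a]$ be a uniformly random function, independent of $(S,Y)$. Put $X=(S,T)$. The distortions equal $1$ except in the following cases:

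* A reproduction $(y',z)\in\mathcal Y\times[q^a]$ of $x=(s,\tau)$ has distortion $0$ if $y'\in A_s$ and $\tau(y')=z$.
* A reproduction $(s',j)\in\mathcal S\times[q^b]$ of $y$ has distortion $0$ if $y\in B_{s',j}$.

The idea is that each decoder has two options. It may use its own side information as the first component of its reproduction. This is cheap for that decoder, but it forces the codeword to carry information that is useless to the other one. Any other first component costs a further $c\log q$, up to the cost of learning the source completely.

By (b), $\frac12q^h\le|A_s|\le2q^h$. Together with (a), this gives $P_Y(y)\le4q^{-c-h}$. Hence
$$H(Y|X)=h\log q+O(1),\qquad I(X;Y)=c\log q+O(1).\tag{1}$$
The reproductions $(Y,T(Y))$ and $(S,f_S(Y))$ show that $R_1\le a\log q$ and $R_2\le b\log q$. Conversely, zero distortion implies $I(X;\hat X|Y)\ge I(T;\hat X,Y)\ge a\log q$ by Lemma 1, and $H(Y|\hat Y)\le\log(2q^d)$ by (b). Thus
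$$R_1=a\log q,\qquad R_2=b\log q+O(1).\tag{2}$$
The constants in (1) and (2) are absolute.

A *fact* about $x=(s,\tau)$ is a statement of one of three kinds:

* "$y\in A_s$", of weight $c$;
* "$f_s(y)=j$", of weight $b$;
* "$\tau(y)=z$", of weight $a$.

Consider any set of distinct facts that has total weight $w$ and mentions at most $2t$ letters $y$. By (a) and the independence of $T$,
$$P_X(\text{all these facts hold})\le2q^{-w}.\tag{3}$$

#### The lower bound

**Lemma 5.** Let $\kappa=a+4b+2c+1$. Every exact message of length $n$ for this source satisfies
$$H(M)\ge n\big(\Phi(a,b,c,h)-\kappa/t-o(1)\big)\log q .$$
Here $o(1)\to0$ as $q\to\infty$ with $t$ fixed, uniformly in $n$ and $M$.

*Proof.* In this proof, information is measured in units of $\log q$. Since $\Phi\le a+b$, we may assume $H(M)\le n(a+b)$.

Write $\mathbf X=(\mathbf S,\mathbf T)$ and $\mathbf Y$ for the source blocks. Given $(M,\mathbf X)$, draw independent copies $\mathbf Y^1,\dots,\mathbf Y^{t^2}$ from the conditional law of $\mathbf Y$. Let $(S'_k,J_k)$ be the output of decoder 2 at time $k$, which is a function of $(M,\mathbf X)$. Let $(\tilde Y^i_k,Z^i_k)$ be the output of decoder 1 on the input $(M,\mathbf Y^i)$. Almost surely, for all $i$ and $k$,
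$$Y^i_k\in A_{S_k}\cap B_{S'_k,J_k},\qquad\tilde Y^i_k\in A_{S_k},\qquad T_k(\tilde Y^i_k)=Z^i_k.\tag{4}$$
Define the indicators
$$\alpha^i_k=1\{\tilde Y^i_k=Y^i_k\},\qquad\beta_k=1\{S'_k=S_k\},\qquad\nu^i_k=1\big\{Y^i_k\notin\{Y^1_k,\dots,Y^{i-1}_k\}\big\},$$
and put
$$\psi^i_k=\big(d-c(1-\beta_k)-a\alpha^i_k\big)^+.$$
For any such array $\xi$, let $\langle\xi\rangle_m=\frac1{nm}\sum_{i\le m}\sum_{k\le n}E\,\xi^i_k$.

*Step 1: decoder 2, using $t^2$ copies.* Let $G=(M,\mathbf S,\mathbf S',\mathbf J)$. The pairs $(G,\mathbf T)$ and $(M,\mathbf X)$ determine each other. Since $\mathbf T$ is independent of $\mathbf S$,
$$I(\mathbf T;G)\le H(M,\mathbf S',\mathbf J)\le n\big(a+2b+2t(b+c)+1\big)\le n\kappa t.\tag{5}$$
The variables $M,\mathbf Y^1,\dots,\mathbf Y^{t^2}$ determine the entry $T_k(Y^i_k)$ whenever $\alpha^i_k\nu^i_k=1$, and these entries are distinct. Lemma 1 and the chain rule give
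$$nt^2a\langle\alpha\nu\rangle_{t^2}\le I(\mathbf T;G,\mathbf Y^1,\dots,\mathbf Y^{t^2})=I(\mathbf T;G)+\sum_{i\le t^2}\Big(H(\mathbf Y^i|G,\mathbf Y^{<i})-H(\mathbf Y|M,\mathbf X)\Big).\tag{6}$$
To bound the first entropy, reveal the bits $\nu^i_k$. If $\nu^i_k=0$, then $Y^i_k$ has at most $t^2$ possible values. Otherwise it lies in $A_{S_k}\cap B_{S'_k,J_k}$, a set determined by $G$. By Lemma 4(b) and (c),
$$H(\mathbf Y^i|G,\mathbf Y^{<i})\le\sum_kE\Big[\nu^i_k\big(d-c(1-\beta_k)\big)^+\Big]+n\,o(1).\tag{7}$$
Combine (5), (6) and (7), and use $z^+-a\alpha\le(z-a\alpha)^+$. This yields
$$\tfrac1nH(\mathbf Y|M,\mathbf X)\le\langle\nu\psi\rangle_{t^2}+\kappa/t+o(1).$$

We now pass from $t^2$ copies to $t$ copies. Given $(M,\mathbf X,\mathbf Y^i)$, the mean of $\nu^i_k$ is $(1-p)^{i-1}$, where $p=P_{Y_k|M\mathbf X}(Y^i_k|M,\mathbf X)$. The joint law of $p$ and $\psi^i_k\ge0$ does not depend on $i$. So $E[\nu^i_k\psi^i_k]$ is nonincreasing in $i$, and $\langle\nu\psi\rangle_{t^2}\le\langle\nu\psi\rangle_t$. With (1), we obtain
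$$\tfrac1nH(M)\ge\tfrac1nI(\mathbf Y;M|\mathbf X)\ge h-\langle\nu\psi\rangle_t-\kappa/t-o(1).\tag{8}$$

*Step 2: decoder 1, using $t$ copies.* Let $J^*_k=\beta_kJ_k$ and
$$W_i=(M,\mathbf J^*,\mathbf Y^{<i}),\qquad1\le i\le t+1 .$$
At time $k$, let copy $i$ assert the *primary* facts
$$Y^i_k\in A_{S_k},\qquad\tilde Y^i_k\in A_{S_k},\qquad T_k(\tilde Y^i_k)=Z^i_k$$
about $X_k$. The first two coincide when $\alpha^i_k=1$ and are then counted once. If $\beta_k=1$, let the copy also assert $f_{S_k}(Y^i_k)=J^*_k$.

All asserted facts are true, by (4). The primary facts of copy $i$ are determined by $(M,\mathbf Y^i)$, and all its facts are determined by $W_{i+1}$. Call a fact *old* if an earlier copy asserted it at the same time $k$, and *new* otherwise.

Let $w_i^{\rm new}$ be the total weight of the new facts of copy $i$, and $w_i^{\rm old}$ that of its old primary facts. The fact about $f$ is new whenever $\nu^i_k=1$. Therefore
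$$w_i^{\rm new}+w_i^{\rm old}\ge\sum_k\Big(a+c+c(1-\alpha^i_k)+b\beta_k\nu^i_k\Big).\tag{9}$$

We first account for the new facts. At each time, the first $t$ copies mention at most $2t$ letters. By (3) and Lemma 1,
$$I(\mathbf X;W_{t+1})\ge\sum_{i\le t}Ew_i^{\rm new}-n\,o(1).$$
Also $I(\mathbf X;W_1)\le H(M,\mathbf J^*)\le n\kappa$. The chain rule then gives
$$\sum_{i\le t}I(\mathbf X;\mathbf Y^i|W_i)\ge\sum_{i\le t}Ew_i^{\rm new}-n\kappa-n\,o(1).\tag{10}$$

For the old facts, fix $i\le t$. Draw $\mathbf X'$ from the law of $\mathbf X$ given $W_i$, conditionally independently of $\mathbf Y^i$. Then $(\mathbf X',W_i)$ has the law of $(\mathbf X,W_i)$. So $\mathbf X'$ satisfies every fact asserted by the earlier copies, and hence every old fact of copy $i$.

The old primary facts of copy $i$ are determined by $(M,\mathbf Y^i)$ and at most $3n$ bits that mark which facts are old. These bits have entropy $n\,o(1)$. By (3) and Lemma 1,
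$$I(\mathbf X';M,\mathbf Y^i)\ge Ew_i^{\rm old}-n\,o(1).\tag{11}$$

The two contributions add. Indeed, the Markov chains $\mathbf Y^i-(M,\mathbf X)-W_i$ and $\mathbf X'-W_i-\mathbf Y^i$ give
$$\begin{aligned}I(\mathbf X;M,\mathbf Y)&=I(\mathbf X;M)+I(\mathbf X,W_i;\mathbf Y^i|M)\\&=I(\mathbf X;M)+I(W_i;\mathbf Y^i|M)+I(\mathbf X;\mathbf Y^i|W_i)\\&\ge I(\mathbf X';M,\mathbf Y^i)+I(\mathbf X;\mathbf Y^i|W_i).\end{aligned}$$
Average over $i\le t$, apply (9), (10) and (11), and subtract $I(\mathbf X;\mathbf Y)=n(c+o(1))$. The result is
$$\tfrac1nH(M)\ge\tfrac1nI(\mathbf X;M|\mathbf Y)\ge a+\big\langle c(1-\alpha)+b\beta\nu\big\rangle_t-\kappa/t-o(1).\tag{12}$$

*Step 3: combining the bounds.* Apart from the error terms, the right sides of (12) and (8) are the two coordinates of the average $\langle\cdot\rangle_t$ of the vector
$$\big(a+c(1-\alpha)+b\beta\nu,\ \ h-\nu\psi\big).$$
If $\nu\psi=0$, this vector is at least $\mathbf v_5$. Otherwise it equals
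$$\big(a+c(1-\alpha)+b\beta,\ \ b+c(1-\beta)+a\alpha\big),$$
which is $\mathbf v_1,\mathbf v_2,\mathbf v_3,\mathbf v_4$ for $(\alpha,\beta)=(1,1),(0,0),(0,1),(1,0)$ respectively. The average therefore dominates a point of the convex hull, so its larger coordinate is at least $\Phi$. ∎

Now let $t=t(q)$ tend to infinity sufficiently slowly. Equations (1) and (2), with Lemmas 3 and 5, prove (ii).

For (iii), by continuity it suffices to treat points $\lambda(a,b,c,h)$, where $\lambda>0$ and $a,b,c,h$ are positive integers with $h>b$. Dilute the problems of (ii) with $\delta=\lambda/\log q$. Since $H_2(\delta)\to0$, their profiles tend to $\lambda(a,b,c,h)$. By Lemmas 3 and 5, their rates are at least $\lambda\Phi(a,b,c,h)-o(1)$. Homogeneity of $\Phi$ completes the proof. ∎

### 5.2 Theorem 1: direct part

Let the profile be $(a,b,c,h)$, and let $\hat X$ attain $R_1$. We construct two variables that serve decoder 1.

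Let $V_1$ be the output of the channel $P_{\hat X|X}$ with input $X$, so that $V_1-X-Y$ is a Markov chain. It has the same distortion as $\hat X$, because $\Delta_X$ does not depend on $Y$. As in Gray's inequality [14],
$$I(X;V_1|Y)\le I(X;V_1)=I(X;\hat X)\le I(X;\hat X,Y)=a+c .$$
Thus $\mathbf r(V_1)\le(a+c,0)$.

The second variable is a functional representation [15, Appendix B]. Let $F_1:\mathcal Y\to\hat{\mathcal X}$ be a random table with $F_1(Y)=\hat X$, whose other entries $F_1(y)$ are drawn independently from $P_{\hat X|Y=y}$. The law of $F_1$ given $Y=y$ does not depend on $y$. Hence
$$I(X,Y;F_1)=I(X;F_1|Y)=I(X;\hat X|Y)=a,$$
and $\mathbf r(F_1)\le(a,a)$.

Symmetrically, there are $V_2$ and $F_2$ that serve decoder 2, with $\mathbf r(V_2)\le(0,b+c)$ and $\mathbf r(F_2)\le(b,b)$. Take these four variables conditionally independent given $(X,Y)$. For any two of them, $\mathbf r(U,U')\le\mathbf r(U)+\mathbf r(U')$. So the admissible variables
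$$(F_1,F_2),\qquad(V_1,V_2),\qquad(V_1,F_2),\qquad(F_1,V_2)$$
have $\mathbf r$ at most $\mathbf v_1,\mathbf v_2,\mathbf v_3,\mathbf v_4$ respectively. The variable $(F_1,Y)$ is also admissible, and $\mathbf r(F_1,Y)=(a,h)=\mathbf v_5$.

Select one of these five variables by an independent index, and include the index in $U$. This gives an admissible $U$ with $\mathbf r(U)$ below any prescribed point of the convex hull. Lemma 2 proves (i). ∎

### 5.3 Theorem 2

Sufficiency follows from Lemma 2. For necessity, let $R=R_1=R_2=r$. Take codes with lengths $n\to\infty$, rates at most $r+o(1)$, and distortions at most $D_X+o(1)$ and $D_Y+o(1)$.

Apply the code after a uniformly random permutation of the time indices, and let $M$ consist of the codeword and the permutation. Entropies of source letters given $M$ are then invariant under permutations of time. Moreover $I(X^n;M|Y^n)\le n(r+o(1))$, and at every time $k$ some function $\hat X_k$ of $(M,Y^n)$ has expected distortion at most $D_X+o(1)$.

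Fix $\epsilon\in(0,1)$, and put $m=\lceil(1-\epsilon)n\rceil$ and $\gamma=H(X|Y)-r$. Define
$$\xi_k=H(X_k|M,X^{k-1},Y^n)\quad(k\le n),\qquad\zeta_k=H(X_k|M,X^{k-1},Y^m)\quad(k\le m).$$
Both sequences are nonincreasing, by permutation invariance. Continuity of the conditional rate-distortion function gives $\xi_1\le H(X_1|\hat X_1,Y_1)\le\gamma+o(1)$. On the other hand,
$$n(\gamma-o(1))\le H(X^n|M,Y^n)\le(m-1)\xi_1+(n-m+1)\xi_m .$$
Since $n-m+1\ge\epsilon n$, it follows that $\xi_m\ge\gamma-o(1)$. Furthermore,
$$m\zeta_m\le H(X^m|M,Y^m)\le H(X^m|M,Y^n)+(n-m)\log|\mathcal Y|\le m\xi_1+(n-m)\log|\mathcal Y| .$$
Therefore $\zeta_m-\xi_m\le\eta+o(1)$, where $\eta=\frac\epsilon{1-\epsilon}\log|\mathcal Y|$.

Let $U=(M,X^{m-1},Y^{m-1})$. Since $H(X_m|U,Y_m)=\zeta_m\ge\xi_m$, we have
$$I(X_m;U|Y_m)\le r+o(1),\qquad I(X_m;\hat X_m|U,Y_m)\le\zeta_m-\xi_m\le\eta+o(1).$$
By Pinsker's inequality, redrawing $\hat X_m$ from its law given $(U,Y_m)$ changes the expected distortion by at most $\overline\Delta_X\sqrt{\eta/2}+o(1)$. The best deterministic function of $(U,Y_m)$ does at least as well. The symmetric argument applies to decoder 2 with the same $U$.

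By the support lemma [15, Appendix C], we may reduce $U$ to $|\mathcal X||\mathcal Y|+3$ values while preserving $P_{XY}$, $\mathbf r(U)$ and the two minimal distortions. These quantities are continuous on the resulting compact set of distributions. Letting $n\to\infty$ and then $\epsilon\to0$ along subsequences gives an admissible $U$ with $\mathbf r(U)\le(r,r)$. The reverse inequality holds by the definitions of $R_1$ and $R_2$. ∎

### 5.4 Theorem 3

Concatenating $N$ conditional rate-distortion codes gives $R\le\sum_jR_j$.

For the lower bound, fix positive integers $a_1,\dots,a_N,c,k$, and put $\sigma=\sum_ja_j$ and $p=q^{-c}$. Independently for each $x\in[m]^N$, place $x$ in a set $\mathcal E$ with probability $p$, and choose uniform labels $f_j(x)\in[q^{a_j}]$ for $j\in[N]$. For $z\in[m]^{N-1}$, write $(\xi,z)$ for the point with $j$th coordinate $\xi$ and other coordinates $z$. Define
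$$A_{j,z}=\{\xi:(\xi,z)\in\mathcal E\},\qquad B_{j,z,v}=\{\xi\in A_{j,z}:f_j(\xi,z)=v\}.$$
A *grid* is a choice of $k$ values, with repetition allowed, on each of the $N$ axes. It is *good* if all its $k^N$ points lie in $\mathcal E$ and each $f_j$ is constant on every grid line of direction $j$.

For $m$ sufficiently large in terms of the other parameters, the following hold together with positive probability.

(a) Every $|B_{j,z,v}|$ is within a factor $2$ of $mpq^{-a_j}$.

(b) $|A_{j,z}\cap B_{j,z',v}|\le2mp^2q^{-a_j}$ whenever $z\ne z'$.

(c) The fraction of good grids is at most $4\pi$, where $\pi=\big(pq^{-\sigma(1-1/k)}\big)^{k^N}$.

Indeed, (a) and (b) hold with probability tending to one, by the Chernoff and union bounds. A grid without repetitions is good with probability $\pi$. So the expected fraction of good grids is at most $\pi+Nk^2/m\le2\pi$, and (c) holds with probability at least $\frac12$ by Markov's inequality.

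Let the source be uniform on $\mathcal E$, with all distortion levels zero. A reproduction $(z,v)$ of $X^{(j)}$ has distortion $0$ if $X^{(j)}\in B_{j,z,v}$, and $1$ otherwise. We again measure information in units of $\log q$. Using the side information as $z$ gives $R_j\le a_j$, and (a) gives $R_j\ge a_j-o(1)$.

Let $M$ be an exact message with $H(M)\le n\sigma$. Let $\theta_j$ be the expected fraction of times at which the component $z$ output by decoder $j$ differs from its side information. Bounding the conditional entropy of each letter by (a) and (b) gives
$$H(M)\ge n(a_j+c\theta_j-o(1)).$$
Hence $\theta_j\le\sigma/c$ for large $q$. At these times append the true label $f_j$ to $M$, and at other times append a dummy symbol. The new message $M'$ satisfies
$$H(M')\le H(M)+n(\sigma^2/c+o(1)),$$
and it lets every decoder $j$ recover $f_j$ at all times.

Fix a value of $M'$, and let $\mathcal C\subseteq([m]^n)^N$ be the conditional support of the source block. Apply Hölder's inequality once on each axis, as in the counting argument of Erdős [16]. It shows that a uniformly random grid of blocks lies in $\mathcal C$ with probability at least $(|\mathcal C|/m^{nN})^{k^N}$.

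Such a grid is good at each of the $n$ times, because points on a line of direction $j$ give decoder $j$ the same input. By (c), the probability of this is at most $(4\pi)^n$. Thus
$$|\mathcal C|\le\big(4m^Npq^{-\sigma(1-1/k)}\big)^n .$$
By (a), $|\mathcal E|\ge m^Np/2$. Lemma 1 therefore gives $H(M')\ge n(\sigma-\sigma/k-o(1))$. Consequently every exact message satisfies
$$H(M)\ge n\big(\sigma-\sigma/k-\sigma^2/c-o(1)\big).$$

Take $k$ and $c$ large, and then $q$ large. Dilution with $\delta=\lambda/\log q$ and Lemma 3 prove the assertion for every point $\lambda(a_1,\dots,a_N)$ with $\lambda>0$. Such points are dense in $[0,\infty)^N$. ∎
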